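# Minimax Causal Mediation Analysis in Ultra-High-Dimensional Settings with Sparse or Dense Outcome Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural direct and indirect effects are contrasts involving the mediation functional. For linear models with treatment interactions and ultra-high-dimensional covariates and mediators, Bo, Ghassami and Mukherjee constructed a $\sqrt n$-consistent, asymptotically normal estimator of this functional. They require a very sparse outcome model, a product-sparsity condition and an $\ell_1$ bound on a balancing vector. We determine the minimax rate, including logarithmic factors, in terms of the sparsities of the two regressions and the two balancing vectors. This gives a necessary and sufficient condition for $\sqrt n$-consistency. A polynomial-time estimator attains the rate and is asymptotically normal whenever the nonparametric part of the rate is $o(n^{-1/2})$. One branch of the rate has exponent $3/4$. It permits inference when the outcome regression, the nested regression and the control-arm balancing vector are all dense, and no estimator can adapt along it. We also find the exact rate in the original model at every sparsity level. With no sparsity it is $(\log d/n)^{1/4}$, where $d$ is the total dimension.

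## 1 Introduction

Mediation analysis separates the part of a treatment effect that passes through intermediate variables from the part that does not. In molecular studies there may be far more mediators than subjects. Each mediator may depend on only a few baseline covariates, while the outcome receives small contributions from very many mediators. It is therefore important to know which sparsity assumptions inference really needs.

Bo, Ghassami and Mukherjee (2024), henceforth BGM, study linear outcome and mediator models whose coefficients depend on the treatment arm. Let $d$ be the number of covariates and mediators, $k$ the sparsity of the outcome regression, and $s$ the sparsity of each mediator regression. Their main theorem gives a $\sqrt n$-consistent and asymptotically normal ($\sqrt n$-CAN) estimator when
$$
(1+s)(1+k)\log d=o(\sqrt n)\qquad\text{and}\qquad \|\eta\|_1=O(1), \tag{1}
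$$
where $\eta$ is the treated-arm balancing vector. The theorem gives no guarantee outside (1), and in particular excludes dense outcome models.

**Our contribution:** Let $m$ and $r$ be the sparsities of the treated-arm and control-arm balancing vectors. We measure all four sparsities in the capped-$\ell_1$ sense, which covers both $\ell_0$ and $\ell_1$ constraints. Put $\lambda=\sqrt{\log d/n}$ and
$$
\Delta_n=(k\wedge m)\lambda^2+\min\left\{s\sqrt k\,\lambda^2,\ \ r\lambda^2,\ \ \sqrt{sm}\,\lambda^{3/2}\right\}. \tag{2}
$$
We prove the following.

1. The minimax rate is $n^{-1/2}+(\Delta_n\wedge1)$ whenever $s\wedge r\lesssim1/\lambda$. This range contains all of BGM's model. For all $(k,s,m,r)$, $\sqrt n$-consistency is possible if and only if $\Delta_n=O(n^{-1/2})$ (Theorem 2).
2. Our estimator is $\sqrt n$-CAN whenever $\Delta_n=o(n^{-1/2})$, with a uniform Berry–Esseen bound (Theorem 1). This covers (1), even without its second condition. It also covers $sm(\log d)^{3/2}=o(\sqrt n)$, with **no sparsity of the outcome model**.
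3. In BGM's own model we obtain the exact rate for every $k$ and $s$ (Theorem 3).
4. The last branch of (2) cannot be attained adaptively. There are two classes that each admit $\sqrt n$-CAN estimation, but whose union admits no $\sqrt n$-consistent estimator (Theorem 4).

Section 2 sets up the problem and Section 3 describes the estimator. Section 4 explains its bias, Section 5 states the theorems, and Section 6 concludes. All proofs are in the appendices.

### 1.1 Related Work

BGM is the closest work. It extends the residual balancing of Athey, Imbens and Wager (2018) to mediation. Zhou, Wang and Zhao (2020) debias the indirect effect in a sparse model. Lahiry, Mukherjee and Sur (2026) allow dense mediator effects, but in proportional dimensions, without interactions, with fewer covariates than observations, and with Gaussian mediator errors of known covariance.

Nested functionals also arise for dynamic treatments. Chernozhukov et al. (2022) introduce the recursive Riesz representers whose linear versions we use. Their theory, and that of Zhang, Ji and Bradic (2021), Bradic, Ji and Zhang (2024), and Qi and Zhang (2026), rests on products of nuisance estimation rates. In our last branch, three of the four nuisance vectors in the score need not be consistently estimable.

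For a single regression, Cai and Guo (2017) identify the sparsity needed for $\sqrt n$ inference. Javanmard and Montanari (2018), Bradic, Fan and Zhu (2022), Bradic et al. (2019), and Liu, Wang and Wang (2023) show in several settings that the sparser of two nuisances governs the problem. The term $(k\wedge m)\lambda^2$ reflects that known phenomenon, and pairing an $\ell_\infty$ moment error with an $\ell_1$ estimation error comes from this literature. The term $\sqrt{sm}\,\lambda^{3/2}$ is of a different kind: it couples a regression in one arm to the balancing vector in the other.

Our algorithm starts from the Dantzig selector of Candès and Tao (2007). It then shrinks a residual geometrically on fresh batches, an idea taken from the golfing scheme of Gross (2011) and Candès and Plan (2011). Our lower bounds build on the hidden sparse correlations of Ren et al. (2015) and Cai and Guo (2017). We add the cross-arm structure and a latent sign that preserves strict overlap.

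## 2 Notations and Problem Setting

Write $\|Z\|_{\psi_2}=\sup_{u\ge1}u^{-1/2}(\mathbb E|Z|^u)^{1/u}$. For a random vector, take the supremum over its unit projections. Coordinatewise soft thresholding at level $\nu$ is denoted by $\mathsf S_\nu$. The $j$th row of $B$, written as a column, is $B_j$.

We observe $n$ independent copies of $(X,A,M,Y)$. Here $X\in\mathbb R^p$ contains the covariates, $A\in\{0,1\}$ is the treatment, $M\in\mathbb R^q$ contains the mediators, and $Y$ is the outcome. Let $W=(X,M)\in\mathbb R^d$ with $d=p+q$. The law may depend on $n$. Throughout, $d\ge n$ and $\lambda=\sqrt{\log d/n}\to0$. The model is
$$
\mathbb E[Y\mid W,A=1]=W^\top\phi,\quad \phi=(\beta,\gamma),\qquad \mathbb E[M\mid X,A=0]=BX. \tag{3}
$$
Thus $(\beta,\gamma,B)$ is BGM's $(\beta_1,\gamma_1,\mathbf B_0)$. We need no model for the control outcomes or the treated mediators.

Put $\mu=\mathbb EX$, and let $\rho=\beta+B^\top\gamma$ be the nested regression coefficient. The population and sample mediation functionals are
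$$
\theta=\mu^\top\rho,\qquad \bar\theta=\bar X^\top\rho .
$$
Under consistency, positivity and sequential exchangeability, $\theta=\mathbb E[Y^{(1,M^{(0)})}]$ (Imai, Keele and Yamamoto, 2010). Finally, define
$$
\Omega=\mathbb E[AWW^\top],\quad Q=\mathbb E[(1-A)XX^\top],\quad a=(\mu,B\mu),\quad \eta=\Omega^{-1}a,\quad \zeta=Q^{-1}\mu .
$$
We call $\eta$ and $\zeta$ the balancing vectors. BGM's $\eta_{10}^*$ equals $P(A=1)\,\eta$.

## 3 Debiased Estimator for the Mediation Functional

Every nuisance vector solves a system $\Gamma x=v$ with $\Gamma\in\{\Omega,Q\}$. A dense solution cannot be estimated in Euclidean norm. Algorithm 1 nevertheless solves the *population* system accurately in $\ell_\infty$, and it is also accurate in $\ell_1$ if the solution is sparse. The constant $\kappa$ comes from Assumption 1 below. Ties in minimizations are broken by Euclidean norm, and an infeasible program returns zero.

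**Algorithm 1 (Solver).** The inputs are vectors $V_1,\dots,V_N$, a vector $v$, a level $\nu\ge\lambda$, and constants $R,K$. Put
$$
h=\frac1{2\kappa^2},\qquad f=1-\frac1{2\kappa^3},\qquad T=\left\lceil\frac{\log\lambda}{\log f}\right\rceil,\qquad \nu_t=Ktf^{t-1}\nu .
$$

- **Step 0:** Form disjoint batches of sizes $\lfloor N/2\rfloor$ and $\lfloor N/(4t^2)\rfloor$, $1\le t\le T$. Let $\hat\Gamma_0,\dots,\hat\Gamma_T$ be the batch averages of $VV^\top$.
- **Step 1:** Compute
$$
\tilde x=\arg\min\{\|z\|_1:\ \|z\|_2\le R,\ \|\hat\Gamma_0z-v\|_\infty\le K\nu\},\qquad x^0=\mathsf S_\nu(\tilde x).
$$
- **Step 2:** Put $w_1=v-\hat\Gamma_1x^0$. Recursively set $u_t=\mathsf S_{\nu_t}(w_t)$ for $t\le T$, and $w_{t+1}=(I-h\hat\Gamma_{t+1})u_t$ for $t<T$.
- **Return:** $\hat x=x^0+h\sum_{t=1}^Tu_t$.

We write $\mathrm{Sol}_\Omega(v,\nu)$ for the output when $V=AW$, and $\mathrm{Sol}_Q(v,\nu)$ when $V=(1-A)X$.

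**Algorithm 2 (Mediation functional).** The inputs are a training fraction $\alpha\in(0,1)$ and a level $\nu\ge\lambda$.

- **Step 0:** Form training folds $\mathcal D_1,\dots,\mathcal D_4$ of size $N=\lfloor\alpha n/4\rfloor$. The remaining $n_0$ observations form $\mathcal D_0$. Let $\mathbb P_j$ denote the average over $\mathcal D_j$.
- **Step 1:** Run the solver on $\mathcal D_2$ with constants $(R_1,K_1)$ to obtain
$$
\hat\phi=(\hat\beta,\hat\gamma)=\mathrm{Sol}_\Omega(\mathbb P_1[AWY],\nu),\qquad \hat\zeta=\mathrm{Sol}_Q(\mathbb P_1X,\lambda),
$$
$$
\hat B_j=\mathrm{Sol}_Q(\mathbb P_1[(1-A)XM_j],\lambda),\qquad 1\le j\le q .
$$
- **Step 2:** Let $\tilde\rho$ minimize $\|z-\hat\beta-\hat B^\top\hat\gamma\|_1$ over $\|z\|_2\le R_2$.
- **Step 3:** Compute
$$
\hat a=\mathbb P_3\big(X,\ \hat BX+(1-A)(X^\top\hat\zeta)(M-\hat BX)\big),\qquad \hat v=\mathbb P_3\big[(1-A)X(W^\top\hat\phi-X^\top\tilde\rho)\big].
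$$
- **Step 4:** Run the solver on $\mathcal D_4$ with constants $(2R_2,K_2)$ to obtain $\hat\eta=\mathrm{Sol}_\Omega(\hat a,\lambda)$ and $\hat\rho=\tilde\rho+\mathrm{Sol}_Q(\hat v,\lambda)$.
- **Step 5:** Define the score
$$
\hat\psi=X^\top\hat\rho+(1-A)(X^\top\hat\zeta)(W^\top\hat\phi-X^\top\hat\rho)+A(W^\top\hat\eta)(Y-W^\top\hat\phi). \tag{4}
$$
- **Return:** $\hat\theta=\mathbb P_0\hat\psi$ and $\hat\sigma^2=\mathbb P_0(\hat\psi-\hat\theta)^2$.

All the optimization problems are convex. The radii $R_1,R_2$ depend only on $\kappa$, and $K_1,K_2$ depend only on $(\kappa,\alpha)$. They are specified in Appendix C.2.

## 4 Bias Analysis and Connection to Fixed-Dimensional Setting

### 4.1 Bias Analysis

Let $\mathcal F$ be generated by the training folds, and put $\rho'=\hat\beta+B^\top\hat\gamma$.

**Proposition 1.** *Under (3),*
$$
\mathbb E[\hat\theta\mid\mathcal F]-\theta=-(\hat\eta-\eta)^\top\Omega(\hat\phi-\phi)-(\hat\zeta-\zeta)^\top Q(\hat\rho-\rho').
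$$

Each product can be bounded by an $\ell_\infty$ residual times an $\ell_1$ error, in either order. Only one of its two factors therefore has to be estimated well.

The identity also explains the exponent $3/4$. The second product involves $\rho'$ rather than $\rho$, and $\rho'$ depends on our choice of $\hat\gamma$. Running the solver at level $\nu$ forces $\|\hat\gamma\|_1\lesssim1/\nu$, even if $\gamma$ is dense. The errors in the rows of $B$ then contribute a bias of order at most $s\lambda^2/\nu$. The price in the first product is $m\lambda\nu$. The two are equal at $\nu=\sqrt{s\lambda/m}$, where both equal $\sqrt{sm}\,\lambda^{3/2}$.

### 4.2 Connection to Fixed-Dimensional Setting

The score (4) has the form of the influence function of Tchetgen Tchetgen and Shpitser (2012). The linear function $X^\top\hat\zeta$ replaces the inverse propensity score, and $W^\top\hat\eta$ replaces the weight containing the mediator density ratio. Proposition 1 is the corresponding mixed-bias identity; compare Chernozhukov et al. (2022) and Proposition 1 of BGM. The improvement here comes from how the nuisances are fitted.

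## 5 Theoretical Analysis

### 5.1 Assumptions

**Assumption 1.** Model (3) holds and, for a fixed $\kappa\ge1$:

1. $\|W\|_{\psi_2}\le\kappa$ and $\|AY\|_{\psi_2}\le\kappa$;
2. $\Omega\succeq\kappa^{-1}I$ and $Q\succeq\kappa^{-1}I$;
3. $\|\mu\|_\infty\ge\kappa^{-1}$ and $\operatorname{Var}(Y\mid W,A=1)\ge\kappa^{-1}$.

Both regression errors may be heteroskedastic. Part 3 only prevents a degenerate limiting variance.

Following Zhang and Zhang (2014), define the capped-$\ell_1$ sparsity
$$
\mathfrak s(x)=\sum_j\min\{1,|x_j|/\lambda\}\ \le\ \|x\|_0\wedge(\|x\|_1/\lambda).
$$

**Definition 1.** For $k,s,m,r\in[2,\infty]$, the class $\mathcal P(k,s,m,r)$ consists of the laws satisfying Assumption 1 and
$$
\mathfrak s(\phi)\le k,\qquad \max_j\mathfrak s(B_j)\le s,\qquad \mathfrak s(\eta)\le m,\qquad \mathfrak s(\zeta)\le r .
$$
An infinite index imposes no restriction.

**Definition 2.** For $k,s\in[2,\infty]$, the class $\mathcal S(k,s)$ is the model of BGM's main theorem without the growth condition in (1). Its requirements, with fixed constants, are as follows.

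- In each arm, both regressions are linear, with conditionally sub-Gaussian errors of constant conditional covariance.
- The centered covariates are sub-Gaussian in each arm. All covariate and error covariance matrices have eigenvalues bounded above and away from zero.
- The arm means of $X$ are bounded in $\ell_\infty$, $\|\mu\|_2$ is bounded, and $\|\mu\|_\infty$ is bounded away from zero.
- The propensity score is bounded away from zero and one, and $\|\eta\|_1$ is bounded.
- In each arm, the outcome coefficient has bounded $\ell_2$ norm and at most $k$ nonzero entries. The mediator matrix has bounded operator norm, and each row has bounded $\ell_1$ norm and at most $s$ nonzero entries.

BGM also list a lower bound on the mediator density. It is not used in their proofs and we omit it. The mediator densities in our lower bounds are everywhere positive.

**Remark 1.** For sufficiently large constants $C$ and $\kappa\ge C$,
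$$
\mathcal S(k,s)\subseteq\mathcal P\big(k,\ s\wedge(C/\lambda),\ C/\lambda,\ \infty\big). \tag{5}
$$
To see this, let $\mu_0,\mu_1$ be the arm means of $X$. Overlap bounds the likelihood ratio between the arms, so, as in D'Amour et al. (2021),
$$
|u^\top(\mu_0-\mu_1)|\le C\,\mathbb E[|u^\top(X-\mu_1)|\mid A=1]\le C\|u\|_2 .
$$
Both means are thus bounded in $\ell_2$. In each arm, $W$ is the image of the covariates and the mediator error under a block triangular matrix that is bounded and has a bounded inverse. Assumption 1 follows, and $\mathfrak s(x)\le\|x\|_0\wedge(\|x\|_1/\lambda)$ gives the indices.

Below, $C_0$ denotes constants depending only on $\kappa$, and $C$ denotes constants depending only on $(\kappa,\alpha)$. All statements are for sufficiently large $n$.

### 5.2 Consistency and Asymptotic Normality

We first describe the solver. Write $\|x\|_{[\nu]}=\sum_j(|x_j|\wedge\nu)$. For $\nu\ge\lambda$, this is at most both $\|x\|_1$ and $\nu\,\mathfrak s(x)$.

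**Lemma 1.** *Let $V_1,\dots,V_N$ be i.i.d. in dimension at most $d$, with $N=\lfloor\alpha n/4\rfloor$, $\|V\|_{\psi_2}\le\kappa$ and $\Gamma=\mathbb E[VV^\top]\succeq\kappa^{-1}I$. Let $\nu\ge\lambda$, and let $K$ exceed a constant depending on $(\kappa,\alpha,R)$. Suppose the nonrandom vectors $x,v$ satisfy $\|x\|_2\le R$ and $\|v-\Gamma x\|_\infty\le K\nu/4$. Then, with probability at least $1-C'd^{-3}$,*
$$
\|\Gamma(\hat x-x)\|_\infty\le C'\nu,\quad \|\hat x-x\|_1\le C'\|x\|_{[\nu]},\quad \|\hat x\|_1\le C'/\nu,\quad \|\hat x\|_2\le5\kappa^3R,
$$
*where $C'$ depends only on $(\kappa,\alpha,R,K)$.*

The lemma assumes no sparsity. Applied to each step of Algorithm 2, it gives the following.

**Lemma 2.** *Let $P\in\mathcal P(k,s,m,r)$, with $(s\wedge r)\lambda\le\kappa$ and $\nu\ge\lambda$. There is an event $\mathcal E\in\mathcal F$ of probability at least $1-Cd^{-2}$ on which $\hat\phi,\hat\eta,\hat\zeta,\hat\rho$ have $\ell_2$ norm at most $C_0$, and*
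$$
\begin{aligned}
\|\Omega(\hat\phi-\phi)\|_\infty&\le C\nu, &\|\hat\phi-\phi\|_1&\le Ck\nu,\\
\|\Omega(\hat\eta-\eta)\|_\infty&\le C\lambda, &\|\hat\eta-\eta\|_1&\le Cm\lambda,\\
\|Q(\hat\zeta-\zeta)\|_\infty&\le C\lambda, &\|\hat\zeta-\zeta\|_1&\le Cr\lambda,\\
\|Q(\hat\rho-\rho')\|_\infty&\le C\lambda, &\|\hat\rho-\rho'\|_1&\le Cs\lambda(\sqrt k\wedge\nu^{-1}).
\end{aligned}
$$

Put $\nu_*=\lambda$ if $r\wedge s\sqrt k\le\sqrt{sm/\lambda}$, and $\nu_*=\lambda\vee\sqrt{s\lambda/m}$ otherwise.

**Theorem 1.** *Suppose $(s\wedge r)\lambda\le\kappa$, and run Algorithm 2 with $\nu=\nu_*$. The following hold uniformly over $P\in\mathcal P(k,s,m,r)$.*

*(a) For all $t\ge1$,*
$$
P\big(|\hat\theta-\theta|\vee|\hat\theta-\bar\theta|>C(tn^{-1/2}+\Delta_n)\big)\le t^{-2}+Cd^{-2}.
$$

*(b) With $\Phi$ the standard normal distribution function,*
$$
\sup_z\left|P\left(\frac{\sqrt{n_0}(\hat\theta-\theta)}{\hat\sigma}\le z\right)-\Phi(z)\right|\le C\big(n^{-1/2}+\sqrt n\,\Delta_n\big).
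$$

*(c) If $\sqrt n\,\Delta_n\to0$, there are training fractions $\alpha_n\to0$, not depending on $P$, for which*
$$
\frac{\sqrt n(\hat\theta-\bar\theta)}{\sigma_n}\xrightarrow{d}\mathcal N(0,1),\qquad \sigma_n^2=\operatorname{Var}(\hat\psi-X^\top\rho\mid\mathcal F).
$$

*Both $\hat\sigma$ and $\sigma_n$ lie in $[1/C_0,C_0]$ with probability tending to one.*

The condition $(s\wedge r)\lambda\le\kappa$ is automatic when $\Delta_n=O(n^{-1/2})$, because $\sqrt n\,\lambda\to\infty$. Hence $\hat\theta\pm z_{0.975}\,\hat\sigma/\sqrt{n_0}$ is a uniformly valid asymptotic 95% interval in each of the following regimes.

| Regime | Condition | Unrestricted sparsity |
|---|---|---|
| I | $(k\wedge m+s\sqrt k)\log d=o(\sqrt n)$ | $\zeta$, and also $\eta$ if $k\le m$ |
| II | $(k\wedge m+r)\log d=o(\sqrt n)$ | $B$, $\rho$, and one of $\phi,\eta$ |
| III | $sm(\log d)^{3/2}=o(\sqrt n)$ | $\phi$, $\rho$ and $\zeta$ |

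By (7) below, the single choice $\nu=\lambda$ works in Regimes I and II, without knowledge of any sparsity index.

As an example of Regime III, replace BGM's bound on $\|\eta\|_1$ by $\sum_j|\eta_j|^b=O(1)$ for some $b\in(0,1)$. Then $m\lesssim\lambda^{-b}$. Inference is valid for an arbitrarily dense outcome model as soon as $s(\log d)^{(3-b)/2}=o(n^{(1-b)/2})$.

The next corollary compares directly with BGM's theorem. Its hypothesis follows from the first condition in (1), and the training fraction is fixed.

**Corollary 1.** *Let $P\in\mathcal P(k,s,m,r)$ with $(k+s\sqrt k)\log d=o(\sqrt n)$, and take $\nu=\lambda$.*

*(a) Let $\tilde\theta=\hat\theta+(\bar X-\mathbb P_0X)^\top\hat\rho$, and let $\tilde\sigma^2$ be the sample variance of $\hat\psi-X^\top\hat\rho$ on $\mathcal D_0$. For any fixed $\alpha$, even if $m=r=\infty$,*
$$
\sqrt{n_0}(\tilde\theta-\bar\theta)/\tilde\sigma\xrightarrow{d}\mathcal N(0,1).
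$$

*(b) Suppose also that $(m+r)\lambda^2\to0$. Take $\alpha=1/2$, exchange the training and evaluation halves, and average the two estimates to obtain $\hat\theta^{\rm cf}$. Then $\sqrt n(\hat\theta^{\rm cf}-\bar\theta)/\sigma_*\xrightarrow{d}\mathcal N(0,1)$, where*
$$
\sigma_*^2=\mathbb E\big[A(W^\top\eta)^2(Y-W^\top\phi)^2\big]+\mathbb E\big[(1-A)(X^\top\zeta)^2\{\gamma^\top(M-BX)\}^2\big].
$$
*If the assumptions of BGM's main theorem also hold, their variance satisfies $(\sigma_n^{\rm cf})^2\ge\sigma_*^2-o_p(1)$.*

### 5.3 Minimax Optimality and Adaptation

For a class $\mathcal Q$, define the minimax error
$$
\mathcal R_n(\mathcal Q)=\inf\Big\{t>0:\ \inf_{\check\theta}\sup_{P\in\mathcal Q}P(|\check\theta-\theta|>t)\le\tfrac14\Big\},
$$
where the inner infimum is over all estimators. Throughout this subsection we assume
$$
p\wedge q\ge n^3,\qquad \log q=O(\log p). \tag{6}
$$
We also take $\kappa$ larger than a universal constant. Likewise, the upper bounds in Definition 2 are sufficiently large and its lower bounds sufficiently small. Implicit constants depend only on these fixed quantities and the constant in (6). All three theorems also hold with $\bar\theta$ in place of $\theta$.

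**Theorem 2.** *For all $k,s,m,r\in[2,\infty]$,*
$$
\mathcal R_n\big(\mathcal P(k,s,m,r)\big)\gtrsim n^{-1/2}+(\Delta_n\wedge1).
$$
*The reverse inequality holds if $(s\wedge r)\lambda\le\kappa$. Consequently, for arbitrary sequences $k,s,m,r$, a uniformly $\sqrt n$-consistent estimator exists if and only if $\Delta_n=O(n^{-1/2})$.*

The last branch of (2) is also present under BGM's exact sparsity constraints.

**Theorem 3.** *Let $\bar s=s\wedge\lambda^{-1}$. For all $k,s\in[2,\infty]$,*
$$
\mathcal R_n\big(\mathcal S(k,s)\big)\asymp n^{-1/2}+\min\{k\lambda^2,\lambda\}+\min\big\{\bar s\sqrt k\,\lambda^2,\ \sqrt{\bar s}\,\lambda\big\}.
$$

For a dense outcome model and $s\le1/\lambda$, the rate is $\sqrt{s\log d/n}$. With no sparsity constraint on either regression, it is $(\log d/n)^{1/4}$. The norm bounds in BGM's model therefore suffice for consistency whenever $\log d=o(n)$.

The rate is parametric exactly when $(k+s\sqrt k)\log d=O(\sqrt n)$. BGM argue that the product $sk$ is unavoidable. Their argument treats $\rho$ as an arbitrary vector of that sparsity, and does not use the fact that the mediators are observed separately.

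Finally, the dependence of $\nu_*$ on $(s,m)$ cannot be removed.

**Theorem 4.** *For all $s,m\ge2$,*
$$
\mathcal R_n\big(\mathcal P(\infty,2,m,2)\cup\mathcal P(\infty,s,2,\infty)\big)\gtrsim\big(\sqrt{sm}\,\lambda^{3/2}\big)\wedge1 .
$$

For example, take $s=m=n^{1/3}$ and $p=q=n^3$. Each of the two classes lies in Regime III and admits a $\sqrt n$-CAN estimator. On their union, every estimator has worst-case error of order at least $n^{-5/12}$. This failure concerns point estimation, and not only the length of confidence intervals.

## 6 Conclusion

The rate (2) describes which combinations of sparsity permit $\sqrt n$ inference on the mediation functional. Outcome sparsity can be replaced by sparsity of the treated-arm balancing vector and of the individual mediator regressions. That replacement requires knowing how the two sparsities compare.

Some questions remain. We have not determined the rate when both $s$ and $r$ are much larger than $1/\lambda$, although Theorem 2 rules out $\sqrt n$-consistency there. The lower bounds require (6). The tuning constants are theoretical, and we have not studied them numerically.

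## Appendix A. Proof of Proposition 1

By (3), $\mathbb E[(1-A)XW^\top]\hat\phi=Q\rho'$ and $\mathbb E[AWY]=\Omega\phi$. Hence
$$
\mathbb E[\hat\theta\mid\mathcal F]=\mu^\top\hat\rho-\hat\zeta^\top Q(\hat\rho-\rho')-\hat\eta^\top\Omega(\hat\phi-\phi).
$$
Since $\theta=a^\top\phi$ and $\mu^\top\rho'=a^\top\hat\phi$,
$$
\mu^\top\hat\rho-\theta=\mu^\top(\hat\rho-\rho')+a^\top(\hat\phi-\phi)=\zeta^\top Q(\hat\rho-\rho')+\eta^\top\Omega(\hat\phi-\phi).
$$
Combining the two displays proves the identity. ∎

## Appendix B. Proofs of Results from Section 5

### B.1 Proof of Theorem 1

**Bias.** Apply Hölder's inequality in both orders to each product in Proposition 1. On $\mathcal E$, Lemma 2 gives
$$
|\mathbb E[\hat\theta\mid\mathcal F]-\theta|\le C\big[(k\wedge m)\lambda\nu+\lambda^2\min\{r,\ s\sqrt k,\ s/\nu\}\big]. \tag{7}
$$
If $r\wedge s\sqrt k\le\sqrt{sm/\lambda}$, the bracket at $\nu_*=\lambda$ is at most $\Delta_n$. Otherwise the minimum in (2) is $\sqrt{sm}\,\lambda^{3/2}$, and
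$$
(k\wedge m)\lambda\nu_*\le(k\wedge m)\lambda^2+\sqrt{sm}\,\lambda^{3/2},\qquad s\lambda^2/\nu_*\le\sqrt{sm}\,\lambda^{3/2}.
$$
In both cases the conditional bias is at most $C\Delta_n$.

**Variance.** Condition on $\mathcal F$ and work on $\mathcal E$. The scores on $\mathcal D_0$ are i.i.d. Each term of (4) is a product of at most two variables with $\psi_2$ norm at most $C_0$. So $\hat\psi$ and $\hat\psi-X^\top\rho$ have fourth moments at most $C_0$.

Conditioning further on $(W,A)$, and using $\Omega\preceq2\kappa^2I$, shows that both variances are at least
$$
\frac{\hat\eta^\top\Omega\hat\eta}{\kappa}\ge\frac{\|\Omega\hat\eta\|_\infty^2}{2\kappa^3}\ge\frac{(\|a\|_\infty-C\lambda)^2}{2\kappa^3}\ge\frac1{8\kappa^5}. \tag{8}
$$
By Chebyshev's inequality, $\hat\sigma^2$ is within a factor of two of $\operatorname{Var}(\hat\psi\mid\mathcal F)$ with conditional probability at least $1-C/n$.

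**Part (a).** Combine the bias bound with Chebyshev's inequality for $\hat\theta$ given $\mathcal F$. For $\bar\theta$, use also $\mathbb E(\bar\theta-\theta)^2\le C_0/n$.

**Part (b).** Consider $n_0$ centered i.i.d. variables with variance $\sigma^2$ and third absolute moment $b_3$. Bentkus and Götze (1996) show that their Student statistic is within an absolute constant times $b_3/(\sigma^3\sqrt{n_0})$ of $\mathcal N(0,1)$ in Kolmogorov distance.

Apply this conditionally to the centered scores. Outside an event of probability $C/n$, the bias shifts the statistic by at most $C\sqrt n\,\Delta_n$. Since $\Phi$ is Lipschitz, (b) follows.

**Part (c).** Put $D=\bar X-\mathbb P_0X$. Then
$$
\hat\theta-\bar\theta=\mathbb P_0[\hat\psi-X^\top\rho]-D^\top\rho. \tag{9}
$$
The conditional mean of the first term is the bias. For fixed $\alpha$, the ordinary Berry–Esseen theorem therefore gives, uniformly over the class,
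$$
\sqrt{n_0}\,\mathbb P_0[\hat\psi-X^\top\rho]/\sigma_n\xrightarrow{d}\mathcal N(0,1). \tag{10}
$$
For the second term, $n_0\mathbb E(D^\top\rho)^2=(1-n_0/n)\operatorname{Var}(X^\top\rho)\le C_0\alpha$.

By (8) and Chebyshev's inequality, the Kolmogorov distance between $\sqrt{n_0}(\hat\theta-\bar\theta)/\sigma_n$ and $\mathcal N(0,1)$ is at most $C_0\alpha^{1/3}+o(1)$. The constant $C_0$ does not depend on $\alpha$. A diagonal choice $\alpha_n\to0$ makes this distance, and the probabilities of the exceptional events above, tend to zero. Since then $n_0/n\to1$, (c) follows. ∎

### B.2 Proof of Corollary 1

Here $s\lambda\to0$, so Lemma 2 applies. By (7) the bias is $o(n^{-1/2})$, so (10) holds. On $\mathcal E$,
$$
\|\hat\rho-\rho'\|_1+\|\hat\phi-\phi\|_1\le C(s\sqrt k+k)\lambda\to0 .
$$
Because $\|B\|_{\rm op}\le C_0$, we also have $\|\hat\rho-\rho\|_2\to0$.

**Part (a).** By (9), $\tilde\theta-\bar\theta=\mathbb P_0[\hat\psi-X^\top\rho]+D^\top(\hat\rho-\rho)$. Sub-Gaussian concentration gives $\|(D,BD)\|_\infty=O_p(\lambda)$. Thus
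$$
D^\top(\hat\rho-\rho)=D^\top(\hat\rho-\rho')+(D,BD)^\top(\hat\phi-\phi)=O_p\big((k+s\sqrt k)\lambda^2\big)=o_p(n^{-1/2}).
$$
The fourth-moment bound and $\|\hat\rho-\rho\|_2=o_p(1)$ give $\tilde\sigma-\sigma_n=o_p(1)$. Now apply (10).

**Part (b).** On $\mathcal E$,
$$
\|\hat\eta-\eta\|_2^2\le\kappa\|\hat\eta-\eta\|_1\|\Omega(\hat\eta-\eta)\|_\infty\le Cm\lambda^2,
$$
and likewise $\|\hat\zeta-\zeta\|_2^2\le Cr\lambda^2$. Let $\psi$ be (4) evaluated at the true vectors. On each half, the average of $\hat\psi-\psi$ has conditional mean $o(n^{-1/2})$ and conditional variance $o(n^{-1})$. Hence
$$
\hat\theta^{\rm cf}-\bar\theta=\frac1n\sum_{i=1}^n(\psi_i-X_i^\top\rho)+o_p(n^{-1/2}).
$$
The summands are centered, have bounded fourth moments, and have variance $\sigma_*^2$, which is bounded below as in (8). Lyapunov's theorem gives the limit.

It remains to compare variances. Let $\hat\tau_1^{(j)},\hat\tau_2^{(j)}$ be BGM's weights on half $j$, and let $\mathbf W_{t,j},\mathbf X_{c,j}$ be the treated and control design matrices. Their variance is
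$$
(\sigma_n^{\rm cf})^2=\frac n4\sum_{j=1}^2\Big(\sigma_1^2\|\hat\tau_1^{(j)}\|_2^2+\gamma^\top\Sigma_{U,0}\gamma\,\|\hat\tau_2^{(j)}\|_2^2\Big),
$$
where $\sigma_1^2$ and $\Sigma_{U,0}$ are the error covariances in (3). Their constraints and the proof of their feasibility lemma give
$$
\|\mathbf W_{t,j}^\top\hat\tau_1^{(j)}-a\|_\infty+\|\mathbf X_{c,j}^\top\hat\tau_2^{(j)}-\mu\|_\infty=O_p(\lambda).
$$
Also $\lambda\|\zeta\|_1\le C_0\sqrt r\lambda+r\lambda^2\to0$. Completing a square yields
$$
\frac n2\|\hat\tau_2^{(j)}\|_2^2\ge2\zeta^\top\mathbf X_{c,j}^\top\hat\tau_2^{(j)}-\frac2n\|\mathbf X_{c,j}\zeta\|_2^2=\zeta^\top Q\zeta+o_p(1).
$$
In the same way, $\frac n2\|\hat\tau_1^{(j)}\|_2^2\ge\eta^\top\Omega\eta+o_p(1)$. Under homoskedasticity, $\sigma_*^2=\sigma_1^2\,\eta^\top\Omega\eta+\gamma^\top\Sigma_{U,0}\gamma\ \zeta^\top Q\zeta$, which proves the comparison. ∎

### B.3 A Construction for the Lower Bounds

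Fix positive integers $J,\ell$ with $J\ell\le\lambda^{-2}$. Put
$$
\tau^2=\frac{\log p}{24n},\qquad \omega=\frac{\ell\tau^2}{1+\ell\tau^2}.
$$
Then $\tau\le\lambda$, $J\ell\tau^2\le1/24$, and $\omega\asymp\ell\lambda^2$ by (6).

**Covariates.** Let $P(A=1)=1/2$, and call one arm *linked*. Generate signs $X_1,\xi\in\{-1,1\}$ as follows.

- In the linked arm, $X_1$ is uniform and $\mathbb E[\xi\mid X_1]=X_1/2$.
- In the other arm, $P(X_1=1)=3/4$, and $\xi$ is uniform and independent of $X_1$.

Independently draw $G\sim\mathcal N(0,I_J)$ and $Z^0\sim\mathcal N(0,I_{p-1})$. Let $S=(S_1,\dots,S_J)$ be disjoint subsets of $\{1,\dots,p-1\}$ of size $\ell$. Put $b_j=\tau\mathbf 1_{S_j}$ and $\delta=\sum_jb_j$. Set $X=(X_1,Z)$, where
$$
Z=Z^0\ \text{ under }P_0,\qquad Z=Z^0+\sum_{j=1}^Jb_j(\xi+G_j)\ \text{ under }P_S .
$$
Each value of $(X_1,\xi)$ has probability $1/8$ or $3/8$ in each arm, and $Z$ is independent of $A$ given $(X_1,\xi)$. So the propensity score lies in $[1/4,3/4]$.

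Under every law, $\mu=e_1/4$ and $\|X\|_{\psi_2}$ is bounded. In each arm,
$$
\operatorname{Var}(uX_1+z^\top Z)\ge\tfrac34u^2+\|z\|_2^2 .
$$
The second-moment matrix of $X$ within an arm is $I$ under $P_0$. Under $P_S$ it is
$$
\begin{pmatrix}1&c\,\delta^\top\\ c\,\delta&I+\delta\delta^\top+\sum_jb_jb_j^\top\end{pmatrix},
$$
with $c=1/2$ in the linked arm and $c=0$ in the other.

It follows that $\mathbb E[\mathbf 1_{\rm arm}XX^\top]^{-1}\mu=e_1/2$, except in the linked arm under $P_S$. There it equals $(x,y\delta)$, where
$$
x+\tfrac12y\|\delta\|_2^2=\tfrac12,\qquad \tfrac12x+y(1+\|\delta\|_2^2+\ell\tau^2)=0 .
$$
In particular $|x|,|y|\le1$.

**Responses.** Put $F_j=\omega\xi+G_j$. In the linked arm under $P_0$,
$$
\mathbb E[F_j\mid X]=\omega X_1/2,\qquad \operatorname{Cov}(F\mid X)=I+\tfrac34\omega^2\mathbf 1\mathbf 1^\top .
$$
Under $P_S$, Gaussian conditioning shows that, given $(A,X,\xi)$, the $G_j$ are independent normals with means $(1-\omega)b_j^\top Z-\omega\xi$ and variance $1-\omega$. The sign $\xi$ cancels in $F_j$. Hence, given $(A,X)$, the $F_j$ are independent with
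$$
F_j\sim\mathcal N\big((1-\omega)b_j^\top Z,\ 1-\omega\big).
$$
We use $F$ in two ways. In both, $U^0\sim\mathcal N(0,I_q)$ and $\varepsilon\sim\mathcal N(0,1)$ are independent of everything else, and control outcomes equal $\varepsilon$.

*Design I.* The treated arm is linked and $J=1$. Set $M=U^0$ in both arms and $Y=F_1$ in the treated arm. Then $B=0$, $\zeta=e_1/2$, and:

| | $\phi$ | $\eta$ | $\theta$ |
|---|---|---|---|
| $P_0$ | $\omega e_1/2$ | $e_1/2$ | $\omega/8$ |
| $P_S$ | $(0,(1-\omega)b_1,0)$ | $(x,y\delta,0)$ | $0$ |

*Design II.* The control arm is linked. Fix orthonormal $v_1,\dots,v_J\in\mathbb R^q$ and let $\gamma=J^{-1/2}\sum_jv_j$. In the treated arm, $M=U^0$ and $Y=\gamma^\top M+\varepsilon$. In the control arm,
$$
M=\sum_jv_jF_j+\Big(I-\sum_jv_jv_j^\top\Big)U^0 .
$$
Then $\phi=(0,\gamma)$, and:

| | $B$ | $\eta$ | $\zeta$ | $\theta$ |
|---|---|---|---|---|
| $P_0$ | $\frac12\omega\sqrt J\,\gamma e_1^\top$ | $(e_1/2,\ \omega\sqrt J\gamma/4)$ | $e_1/2$ | $\omega\sqrt J/8$ |
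| $P_S$ | $(1-\omega)\sum_jv_j(0,b_j^\top)$ | $(e_1/2,\ 0)$ | $(x,y\delta)$ | $0$ |

All these laws satisfy Assumption 1 with a universal constant. They also satisfy Definition 2 with universal constants, apart from its $\ell_0$ and $\ell_1$ constraints, which we check below.

The latent variables only serve to define the observed laws. Each law also arises from a causal model with independent errors, obtained by drawing $X,A,M,Y$ in turn from their conditional distributions. Sequential exchangeability is therefore respected.

**Lemma 3.** *Under (6), there is a mixture $\bar P$ of the laws $P_S^{\otimes n}$ such that $\mathrm{TV}(\bar P,P_0^{\otimes n})\to0$, uniformly over both designs and all admissible $J,\ell$.*

The value of $\theta$ is $\omega\sqrt J/8$ under $P_0$ and zero under every $P_S$. Suppose an estimator has error below half this gap with probability at least $2/3$ under all these laws. It then yields a test of $P_0^{\otimes n}$ against $\bar P$ whose error probabilities sum to at most $2/3$, contradicting Lemma 3. Thus any class $\mathcal Q$ containing these laws satisfies
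$$
\mathcal R_n(\mathcal Q)\ge\omega\sqrt J/16\gtrsim\sqrt J\,\ell\lambda^2. \tag{11}
$$

**The parametric term.** In the null law of Design I, replace the treated outcome by $tX_1+\varepsilon$, with $t\in\{0,1/(2\sqrt n)\}$. These two laws belong to every class in Section 5.3. They have $\theta=t/4$, and the Kullback–Leibler divergence between the samples is at most $1/8$. By Pinsker's inequality their total variation distance is at most $1/4$. Hence $\mathcal R_n\gtrsim n^{-1/2}$.

**The sample target.** In the last pair $\bar\theta=t\bar X_1$, and $\bar X_1\to1/4$ in probability. So the parametric bound also holds for $\bar\theta$. Under all our laws, $\mathbb E(\bar\theta-\theta)^2\le C_0/n$. Chebyshev's inequality transfers (11) to $\bar\theta$, with a smaller constant, when the gap exceeds a large multiple of $n^{-1/2}$. Otherwise the parametric bound already implies it.

### B.4 Proofs of Theorems 2 and 4

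**Upper bound in Theorem 2.** Use Theorem 1(a) if $\Delta_n\le1$, and the estimator zero otherwise.

**First term.** Use Design I with $\ell=\lfloor(k\wedge m\wedge\lambda^{-2})/2\rfloor\ge1$. Both $\phi$ and $\eta$ have at most $\ell+1\le k\wedge m$ nonzero entries. By (11),
$$
\mathcal R_n\gtrsim\{(k\wedge m)\lambda^2\}\wedge1 .
$$

**Second term.** Use Design II with $J=1$ and
$$
\ell=\Big\lfloor\tfrac12\min\{r,\ s\sqrt k,\ \sqrt{sm/\lambda},\ \lambda^{-2}\}\Big\rfloor\ge1,\qquad H=1\vee\lceil\ell^2/s^2\rceil .
$$
Let $v_1=\gamma$ have $H$ entries equal to $H^{-1/2}$ and the others zero. This is possible since $H\le n^2\le q$. Either $H=1$, or $H\le2\ell^2/s^2\le k$. So $\mathfrak s(\phi)\le k$ under every law.

Under $P_S$,
$$
\mathfrak s(B_j)\le\ell/\sqrt H\le s,\qquad \mathfrak s(\eta)\le1,\qquad \mathfrak s(\zeta)\le\ell+1\le r .
$$
Under $P_0$, each row of $B$ and the vector $\zeta$ have at most one nonzero entry. If $H=1$, then $\mathfrak s(\eta)\le2\le m$. If $H\ge2$, then
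$$
\mathfrak s(\eta)\le1+\frac{\omega\sqrt H}{4\lambda}\le1+\frac{\sqrt2\,\ell^2\lambda}{4s}\le1+\frac{\sqrt2\,m}{16}\le m .
$$
We have shown that
$$
P_0\in\mathcal P(k,2,m,2),\qquad P_S\in\mathcal P(k,s,2,r). \tag{12}
$$
Both classes are contained in $\mathcal P(k,s,m,r)$. Now (11) gives the second term of (2), truncated at one. Together with the first term and the parametric bound, this proves the lower bound in Theorem 2.

If $\Delta_n=O(n^{-1/2})$, then $(s\wedge r)\lambda\to0$, and Theorem 1(a) gives $\sqrt n$-consistency. The lower bound gives the converse.

Theorem 4 follows from (11) and (12) with $k=r=\infty$. ∎

### B.5 Proof of Theorem 3

The upper bound follows from (5) and Theorem 1(a).

For the lower bound, first use Design I with $\ell=\lfloor k\wedge\lambda^{-1}\rfloor$. Then $\|\phi\|_0\le k$ and $\|\eta\|_1\le1+\ell\tau\le2$. The laws lie in $\mathcal S(k,s)$, and (11) gives $\min\{k\lambda^2,\lambda\}$.

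Next use Design II with
$$
\ell=\lfloor\bar s\rfloor,\qquad J=\lfloor k\wedge(\ell\lambda^2)^{-1}\rfloor,\qquad v_j=e_j .
$$
Here $\|\phi\|_0=J\le k$. Every row of $B$ has at most $\ell\le s$ nonzero entries and $\ell_1$ norm at most $\omega\vee\ell\tau\le1$. Also $\|\eta\|_1\le\frac12+J\omega/4\le1$. These laws lie in $\mathcal S(k,s)$, and (11) gives
$$
\mathcal R_n\gtrsim\sqrt J\,\ell\lambda^2\asymp\min\{\bar s\sqrt k\,\lambda^2,\ \sqrt{\bar s}\,\lambda\}.
$$
The parametric bound completes the proof. ∎

## Appendix C. Proofs of the Lemmas

We use two standard facts.

**(F1)** Consider $N'\ge\log d$ i.i.d. vectors of dimension at most $d$, whose coordinates have sub-exponential norm at most $b$. With probability at least $1-d^{-4}$, their average is within an absolute constant times $b\sqrt{\log d/N'}$ of its mean in $\ell_\infty$. This is Bernstein's inequality with a union bound (Vershynin, 2018, Section 2.8). It applies to products of two sub-Gaussian variables.

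**(F2)** Let $\hat\Gamma$ be the second-moment matrix of $N'\ge C_0\log d$ vectors as in Lemma 1. With probability at least $1-2e^{-N'/C_0}$,
$$
z^\top\hat\Gamma z\ge\frac{\|z\|_2^2}{2\kappa}-C_0\frac{\log d}{N'}\|z\|_1^2\qquad\text{for all }z .
$$
For centered vectors, see Loh and Wainwright (2012, supplementary Lemmas 12–15). Multiplying each vector by an independent random sign centers it and leaves $\hat\Gamma$ unchanged.

### C.1 Proof of Lemma 1

The batch sizes sum to at most $N(1/2+\pi^2/24)<N$. Since $T=O(\log(1/\lambda))$, every batch has at least $\log d$ observations for large $n$. Also $\kappa^{-1}I\preceq\Gamma\preceq2\kappa^2I$, so $\|I-h\Gamma\|_{\rm op}\le f$.

The vector $x^0$ is independent of batch 1, and $u_{t-1}$ is independent of batch $t$. Apply (F1) conditionally to each batch. With probability at least $1-C'd^{-3}$, (F2) holds for $\hat\Gamma_0$ and
$$
\|(\hat\Gamma_0-\Gamma)x\|_\infty\vee\|(\hat\Gamma_1-\Gamma)x^0\|_\infty\le CR\lambda,\qquad \|(\hat\Gamma_t-\Gamma)u_{t-1}\|_\infty\le Ct\lambda\|u_{t-1}\|_2 \tag{13}
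$$
for $2\le t\le T$. The constant $C$ in (13) does not depend on $K$. We work on this event and write $\Lambda=\|x\|_{[\nu]}$.

**Step 1: the initial estimate.** For large $K$, the vector $x$ is feasible. Put $e=\tilde x-x$ and $y=\nu\|e\|_1$. Since $\|\hat\Gamma_0e\|_\infty\le2K\nu$ and $\lambda\le\nu$, (F2) gives $\|e\|_2^2\le C'(y+y^2)$. We also have $\|e\|_2^2\le4R^2$. Use the first bound if $y\le1$ and the second otherwise, to obtain
$$
\|e\|_2^2\le C'\nu\|e\|_1 .
$$
Let $\mathcal J=\{j:|x_j|>\nu\}$, so that $\Lambda=\nu|\mathcal J|+\|x_{\mathcal J^c}\|_1$. From $\|\tilde x\|_1\le\|x\|_1$,
$$
\|e\|_1\le2\|e_{\mathcal J}\|_1+2\|x_{\mathcal J^c}\|_1\le2\sqrt{\Lambda/\nu}\,\|e\|_2+2\Lambda\le C'\sqrt{\Lambda\|e\|_1}+2\Lambda .
$$
Hence $\|e\|_1\le C'\Lambda$ and $\|e\|_2^2\le C'\nu\Lambda$.

Thresholding changes coordinate $j$ by $|\tilde x_j|\wedge\nu$. This is at most $\nu$, and at most $(|x_j|\wedge\nu)+|e_j|$. We will also use
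$$
(|z|-b)_+\le z^2/(4b),\qquad b>0. \tag{14}
$$
It follows that
$$
\|x^0-x\|_1\le C'\Lambda,\quad \|x^0-x\|_2^2\le C'\nu\Lambda,\quad \|x^0\|_1\le\frac{R^2}{4\nu},\quad \|x^0\|_2\le R. \tag{15}
$$

**Step 2: contraction.** Define $g_1=\Gamma(x-x^0)$ and $g_{t+1}=(I-h\Gamma)u_t$. Then $\|g_1\|_2\le4\kappa^2R$. We claim that, for $t\le T$,
$$
\|w_t-g_t\|_\infty\le\nu_t/2,\qquad \|u_t\|_2\le\|g_t\|_2\le f^{t-1}\|g_1\|_2. \tag{16}
$$
For $t=1$, (13) gives $\|w_1-g_1\|_\infty\le K\nu/4+CR\lambda\le\nu_1/2$.

Whenever the first inequality in (16) holds, soft thresholding gives
$$
|u_{t,j}|\le(|g_{t,j}|-\nu_t/2)_+\ \text{ for all }j,\qquad \|u_t-g_t\|_\infty\le3\nu_t/2. \tag{17}
$$
So $\|u_t\|_2\le\|g_t\|_2$ and $\|g_{t+1}\|_2\le f\|g_t\|_2$. For $t<T$, (13) then gives
$$
\|w_{t+1}-g_{t+1}\|_\infty\le hC(t+1)\lambda f^{t-1}\cdot4\kappa^2R\le\nu_{t+1}/2,
$$
once $K$ is large in terms of $(\kappa,\alpha,R)$. This proves (16) by induction.

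**Step 3: the four bounds.** Since $h\Gamma u_t=u_t-g_{t+1}$, the population residual telescopes:
$$
\Gamma(x-\hat x)=g_1-\sum_{t=1}^T(u_t-g_{t+1})=\sum_{t=1}^T(g_t-u_t)+g_{T+1}.
$$
By (17) and $f^T\le\lambda$, its $\ell_\infty$ norm is at most
$$
\tfrac32K\nu(1-f)^{-2}+4\kappa^2R\lambda\le C'\nu .
$$
By (14)–(17),
$$
\sum_{t=1}^T\|u_t\|_1\le\sum_{t=1}^T\frac{\|g_t\|_2^2}{2\nu_t}\le\frac{\|g_1\|_2^2}{2K\nu(1-f)}\le C'\min\{\Lambda,1/\nu\}.
$$
Together with (15), this proves both $\ell_1$ bounds. Finally,
$$
\|\hat x\|_2\le R+h\|g_1\|_2/(1-f)\le R+4\kappa^3R\le5\kappa^3R. \qquad ∎
$$

### C.2 Proof of Lemma 2

We have $\phi=\Omega^{-1}\mathbb E[AWY]$ and $B=\mathbb E[(1-A)MX^\top]Q^{-1}$. Assumption 1 and the Cauchy–Schwarz inequality therefore bound $\|\phi\|_2$, $\|B\|_{\rm op}$, $\|\zeta\|_2$ and $\|\eta\|_2$ by a constant $R_1$ depending only on $\kappa$. Put $R_2=5\kappa^3R_1(1+R_1)$.

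**The first solver calls.** By (F1), the $q+2$ inputs in Step 1 of Algorithm 2 are within $C\lambda$ of $\Omega\phi$, $Q\zeta$ and $QB_j$ in $\ell_\infty$. Choose $K_1$ large and apply Lemma 1 conditionally on $\mathcal D_1$.

By a union bound, outside an event of probability $Cd^{-2}$ we obtain the claims for $\hat\phi$ and $\hat\zeta$. On the same event, for all $j$,
$$
\|\hat B_j\|_2\le C_0,\qquad \|Q(\hat B_j-B_j)\|_\infty\le C\lambda,\qquad \|\hat B_j-B_j\|_1\le Cs\lambda. \tag{18}
$$
Lemma 1 also gives $\|\hat\phi\|_1\le C\min\{\|\phi\|_1,1/\nu\}$. At most $k$ coordinates of $\phi$ exceed $\lambda$ in absolute value, so $\|\phi\|_1\le R_1\sqrt k+k\lambda$. Since $\nu\ge\lambda$ and $(k\lambda)\wedge\lambda^{-1}\le\sqrt k$,
$$
\|\hat\phi\|_1\le C(\sqrt k\wedge\nu^{-1}).
$$

**The nested regression.** We have $\|\rho'\|_2\le(1+R_1)\|\hat\phi\|_2\le R_2$, so $\rho'$ is feasible in Step 2. By the triangle inequality and (18),
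$$
\|\tilde\rho-\rho'\|_1\le2\|(\hat B-B)^\top\hat\gamma\|_1\le Cs\lambda(\sqrt k\wedge\nu^{-1}). \tag{19}
$$
Also $\|\tilde\rho-\rho'\|_2\le2R_2$. Given $\mathcal D_1,\mathcal D_2$, the mean of $\hat v$ is $Q(\rho'-\tilde\rho)$.

**The balancing target.** Given $\mathcal D_1,\mathcal D_2$, the covariate block of $\hat a$ has mean $\mu$. Its mediator block has mean
$$
\hat B\mu+(B-\hat B)Q\hat\zeta=B\mu+(B-\hat B)Q(\hat\zeta-\zeta).
$$
By (18) and Hölder's inequality in both orders, every coordinate of the last term is at most $C(s\wedge r)\lambda^2\le C\kappa\lambda$ in absolute value.

**The last solver calls.** The coordinates of the summands in $\hat a$ and $\hat v$ have sub-exponential norm at most $C_0$, because all their coefficient vectors have bounded $\ell_2$ norm. By (F1), with conditional probability at least $1-2d^{-4}$,
$$
\|\hat a-\Omega\eta\|_\infty\vee\|\hat v-Q(\rho'-\tilde\rho)\|_\infty\le C\lambda .
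$$
Choose $K_2$ large, and apply Lemma 1 conditionally on $\mathcal D_1,\mathcal D_2,\mathcal D_3$ to the targets $\eta$ and $\rho'-\tilde\rho$. We have $\|\eta\|_{[\lambda]}\le m\lambda$ and $\|\rho'-\tilde\rho\|_{[\lambda]}\le\|\rho'-\tilde\rho\|_1$. With (19), this gives the remaining claims. ∎

### C.3 Proof of Lemma 3

Choose $J\ell$ disjoint blocks of coordinates of $Z$, each of size $L=\lfloor(p-1)/(J\ell)\rfloor\ge p/(2J\ell)$. Assign $\ell$ blocks to each $j$. Form $S_j$ by drawing one coordinate uniformly from each of its blocks, independently. Let $\bar P$ be the resulting mixture.

Reveal $(A,X,\xi,G,U^0,\varepsilon)$. In either design, the observation is the same function of these variables under every law. Revealing them can therefore only increase the total variation distance.

For one enlarged observation, the likelihood ratio of $P_S$ to $P_0$ is
$$
\mathcal L_S=\exp\big(u_S^\top Z-\|u_S\|_2^2/2\big),\qquad u_S=\sum_jb_j(\xi+G_j).
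$$
For a second draw $S'$, put $x_j=\tau^2|S_j\cap S_j'|\le1/24$. Sets with different indices $j$ lie in different blocks. Integrating over $Z$ and then over $G$ gives
$$
\mathbb E_0[\mathcal L_S\mathcal L_{S'}]=\mathbb E\exp\Big(\sum_jx_j(\xi+G_j)^2\Big)=\prod_j(1-2x_j)^{-1/2}e^{x_j/(1-2x_j)}\le\exp\Big(4\sum_jx_j\Big).
$$
For independent $S$ and $S'$, the total overlap $\sum_j|S_j\cap S'_j|$ is binomial with parameters $J\ell$ and $1/L$. Moreover $e^{4n\tau^2}=p^{1/6}$, $J\ell\le n$ and $p\ge n^3$. Hence the $\chi^2$ divergence between the enlarged samples satisfies
$$
1+\chi^2\le\Big(1+\frac{p^{1/6}}L\Big)^{J\ell}\le\exp\big(2n^2p^{-5/6}\big)\le\exp\big(2n^{-1/2}\big).
$$
Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, the lemma follows. ∎
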